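# Recovering robustness after regularization: sharp horizon bounds for portfolio execution

Claude

*Autonomous unpublished manuscript*

**Abstract** Robust portfolio execution can be nonconvex when some price impact scenarios have an indefinite Hessian. Moazeni, Coleman and Li obtain a convex problem by discarding these scenarios. We determine what guarantee survives for the original uncertainty set. We assume linear impact, static strategies with purchases allowed, and a convex compact uncertainty set containing a scenario with positive definite Hessian. Consider a risk-neutral trader with $m$ assets and $N\ge4$ periods, and let the regularization parameter tend to zero. We construct a deterministic strategy with $\lceil m/2\rceil N$ periods of the same length whose cost is at most the regularized value in *every* original scenario. No smaller integer factor suffices. Other efficient methods cannot do much better. For each $m\ge5$ and semidefinite representable uncertainty sets, it is NP-hard to match the robust $N$-period cost to high accuracy with fewer than $(\lceil m/2\rceil-1)N$ periods. For interval sets and $N\ge8$, this is NP-hard with $m^{1-\varepsilon}N$ periods. For a risk-averse trader, $(m+1)N$ periods suffice if the regularization constraint includes the risk term. If also the covariance is nonsingular and some scenario has symmetric positive semidefinite combined impact, the gap at an unchanged horizon is $O(m^2/N^2)$, and this order is sharp.

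**Keywords** Robust optimization · Price impact · Semidefinite relaxation · Hardness of approximation

## 1 Introduction

The parameters of an optimization model are rarely known exactly. Robust optimization [4] describes them by an *uncertainty set* and minimizes the worst cost over that set. In the portfolio execution model of Almgren and Chriss [1], the parameters hardest to estimate are the temporary and permanent impact matrices. A confidence region for them can contain scenarios in which the cost is not convex in the strategy. For a risk-neutral trader, these are the scenarios that admit a profitable round trip [8].

Moazeni, Coleman and Li [12] proposed to remove every scenario whose Hessian has an eigenvalue below a parameter $\rho>0$. The resulting *regularized* problem can be solved by semidefinite programming. However, their guarantee covers only the scenarios that were kept, and the regularized strategy can perform badly in the others. This leaves two questions. Can protection against the whole uncertainty set be recovered from the regularized problem? Could another tractable method protect the trader better?

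In this paper, we answer both questions in terms of the time needed for liquidation. Let $\Psi_N$ be the classical robust value for $N$ periods, and let $\Phi_N$ be the limit of the regularized value as $\rho\downarrow0$. Throughout, the period length is fixed, strategies are static, purchases are allowed, and the uncertainty set is convex and compact and contains a scenario with positive definite Hessian.

We make three contributions. Firstly, for a risk-neutral trader with $m$ assets and $N\ge4$, we prove that

$$\Psi_{\lceil m/2\rceil N}\ \le\ \Phi_N\ \le\ \Psi_N .$$

The strategy behind the first inequality splits the portfolio into pairs of baskets and liquidates one pair at a time. The factor $\lceil m/2\rceil$ is the smallest valid integer, and for even $m$ not one period can be saved. In particular, the regularized value is exact for all such uncertainty sets if and only if $m\le2$.

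Secondly, we show that this factor is within one of the best that any polynomial-time method can achieve at high accuracy, unless P = NP. This holds for every fixed $m\ge5$ and for semidefinite representable uncertainty sets. For interval sets and $N\ge8$, no factor $m^{1-\varepsilon}$ is achievable.

Thirdly, we treat risk aversion, with the risk term included in the regularization constraint. We prove that $\Psi_{(m+1)N}\le\Phi_N$. Suppose also that the covariance is nonsingular and that some scenario has a symmetric positive semidefinite combined impact matrix. Then $\Psi_N-\Phi_N=O(m^2/N^2)$, and this order is attained.

Running the pieces of a relaxed solution one after another is the idea behind the infinite-horizon lossless S-procedure of Megretski and Treil [11]. Combined with the rank reduction of Barvinok [2] and Pataki [14], it would give a factor of about $\sqrt2\,m$ here. The sharp factor needs a different construction. Exactness results for quadratic matrix programs [3] restrict the number of quadratic forms, whereas we allow an arbitrary convex family of scenarios. A related Lagrangian bound for paths with prescribed signed areas is studied by Li [9]. Finally, NP-hardness of robust execution is inferred in [12] from that of general nonconvex quadratic programming [13]. That inference does not account for the special structure of execution costs, which our reductions respect.

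Section 2 describes the model, and Sect. 3 identifies the regularized value. Sections 4 and 5 construct the robust strategy, first for two assets and then in general. Hardness is proved in Sect. 6 and risk aversion is treated in Sect. 7. Section 8 concludes.

## 2 Optimal portfolio execution

A trader liquidates a portfolio $S\in\mathbb R^m$, $S\ne0$, in $N\ge2$ periods of length $\tau$. The positions are $x_0=S,x_1,\dots,x_N=0$, and the trades are $n_k=x_{k-1}-x_k$. A *strategy* is any vector $z=(x_1,\dots,x_{N-1})$. A *scenario* is a pair $(H,G)$ of real $m\times m$ temporary and permanent impact matrices. As in [1, 12], the objective is

$$\Upsilon(z,H,G)=\sum_{k=1}^N x_k^TGn_k+\frac1\tau\sum_{k=1}^N n_k^THn_k+\mu\tau\sum_{k=1}^N x_k^TCx_k. \tag{1}$$

Here $C\succeq0$ is the price covariance and $\mu\ge0$ is the risk aversion. The first two sums form the expected cost. We write $W(H,G,\mu)$ for the Hessian in $z$, and $\Theta=(H+H^T)/\tau-G$ for the *combined impact matrix*. We do not assume that $G$ is symmetric, since estimated cross-impact need not be [17].

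Let $X$ be the $N\times m$ matrix with rows $n_k^T$, so that each column lists the trades in one asset. Feasibility means $X^T\mathbf 1=S$, where $\mathbf 1$ is the vector of ones. Let $L$ be the $N\times N$ matrix with ones strictly below the diagonal and zeros elsewhere, and put $J=L-L^T$. We call

$$Z=X^TLX=\sum_{k=1}^N x_kn_k^T$$

the *exposure* of the strategy. Since $L+L^T=\mathbf 1\mathbf 1^T-I$,

$$Q\overset{\rm def}=X^TX=SS^T-Z-Z^T,\qquad X^TJX=Z-Z^T. \tag{2}$$

With $\langle A,B\rangle=\operatorname{tr}A^TB$, the expected cost is therefore

$$\langle G,Z\rangle+\frac1\tau\langle H,Q\rangle=\frac1\tau S^THS-\langle\Theta,Z\rangle. \tag{3}$$

Thus two strategies with the same exposure have the same expected cost in every scenario, even if their horizons differ. If $\Theta$ is symmetric, (3) equals $\frac12S^TGS+\frac12\langle\Theta,Q\rangle$. Hence a symmetric $\Theta\succ0$ gives $W\succ0$ at every horizon.

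Every affine function $c-\langle\Theta,Z\rangle$ is the expected cost of a scenario depending linearly on $(c,\Theta)$, namely

$$H=\tau c\,SS^T/\|S\|^4,\qquad G=2H/\tau-\Theta. \tag{4}$$

We use (4) to specify uncertainty sets through their costs. Adding $(tI,2tI/\tau)$ to all scenarios shifts all costs by one constant. So in every example below, $H$ and $G$ can be given positive definite symmetric parts.

We also need the action of $J$ on trade lists that sum to zero. For $1\le j\le N-1$, let $\zeta=\exp(2\pi\mathrm ij/N)$ and $f_j=N^{-1/2}(\zeta^k)_{k=1}^N$. These vectors form an orthonormal basis of $\mathbf 1^\perp\subset\mathbb C^N$. A geometric sum gives $Lf_j=(f_j-N^{-1/2}\zeta\mathbf 1)/(\zeta-1)$. Since $J=2L+I-\mathbf 1\mathbf 1^T$, there are $c_j\ne0$ with

$$\mathrm iJf_j=\cot\Big(\frac{j\pi}N\Big)f_j+c_j\mathbf 1,\qquad v^*\mathrm iJv=\sum_{j=1}^{N-1}\cot\Big(\frac{j\pi}N\Big)|f_j^*v|^2\quad(v\perp\mathbf 1). \tag{5}$$

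## 3 Classical and regularized robust optimization

Let $\mathcal U$ be a convex compact set of scenarios. The classical robust value is

$$\Psi_N=\inf_z\max_{(H,G)\in\mathcal U}\Upsilon(z,H,G).$$

It is nonincreasing in $N$, because a strategy can be padded with zero trades. The regularized uncertainty set is

$$\mathcal V(\rho)=\{(H,G)\in\mathcal U:\ W(H,G,\mu)\succeq\rho I\}.$$

For $\mu=0$ this is the set of [12]. For $\mu>0$, that paper constrains $W(H,G,0)$ instead, and Example 7.1 shows why the change is needed. As in [12], the regularized set must be nonempty for some $\rho>0$:

**(A)** At horizon $N$, some scenario in $\mathcal U$ has $W(H,G,\mu)\succ0$.

The regularized value increases as $\rho$ decreases. We define

$$\Phi_N=\lim_{\rho\downarrow0}\ \min_z\max_{(H,G)\in\mathcal V(\rho)}\Upsilon(z,H,G).$$

Clearly $\Phi_N\le\Psi_N$. By a *random strategy* we mean a finitely supported distribution of strategies, and $\mathbf E$ denotes its average. The next proposition is standard minimax duality. See [5] for randomization in robust decisions.

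**Proposition 3.1** *Under (A),*

$$\Phi_N=\min_{\text{random }z}\ \max_{(H,G)\in\mathcal U}\mathbf E\,\Upsilon(z,H,G). \tag{6}$$

*Proof* Write $u=(H,G)$ and $g(u)=\inf_z\Upsilon(z,u)$. This function is concave and upper semicontinuous. The moments $(\mathbf Ez,\mathbf Ezz^T)$ of random strategies fill the closed convex set $\{(\bar z,Y):Y\succeq\bar z\bar z^T\}$. The average $\mathbf E\Upsilon$ is affine in these moments and affine in $u$.

By the minimax theorem [18], the infimum on the right of (6) equals $\max_{\mathcal U}g$. It is attained, because the average cost in the scenario $u_0$ given by (A) is coercive in the moments. The same theorem shows that the regularized value is $\max_{\mathcal V(\rho)}g$.

Let $u^*$ maximize $g$ on $\mathcal U$. Since $g(u^*)\ge g(u_0)>-\infty$, its Hessian is positive semidefinite. For $0<t\le1$, the scenario $u_t=(1-t)u^*+tu_0$ therefore lies in some $\mathcal V(\rho)$ with $\rho>0$. Also $g(u_t)\ge(1-t)g(u^*)+tg(u_0)$. Letting $t\downarrow0$ gives $\Phi_N=\max_{\mathcal U}g$. □

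Problem (6) is convex in the moments. Its dual, $\max_{\mathcal U}g$, is program (26) of [12] applied to $\mathcal U$. That program is semidefinite when $\mathcal U$ is *semidefinite representable*, meaning a linear image of a set defined by linear matrix inequalities.

The regularized strategy itself need not be robust.

*Example 3.1* Let $m=1$, $S=1$ and $\mu=0$, and let the scenario costs be $t(Q-1)$ for $|t|\le1$. Regularization keeps only scenarios with $t>0$, so the regularized strategy is $n_k=1/N$. Its worst cost over $\mathcal U$ is $1-1/N$. Immediate liquidation costs $0$ in every scenario.

## 4 Robust execution for two assets

For $\mu=0$, Proposition 3.1 reduces our task to reproducing the mean exposure of a random strategy by a deterministic one. With two assets, no additional time is needed.

**Proposition 4.1** *Let $m\le2$ and $N\ge4$, and let $S$ be arbitrary, possibly zero. The mean exposure of any random $N$-period strategy is the exposure of a deterministic $N$-period strategy.*

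*Proof* By adding an untraded asset, we may take $m=2$. Let $y_1,y_2$ be the random columns of $X$. By (2), we must reproduce $\bar Q=\mathbf EX^TX$ and $a=\mathbf E\,y_2^TJy_1$.

An invertible substitution $X\mapsto XB$ replaces $S$ by $B^TS$ and $Z$ by $B^TZB$. So we may assume $S=(s,0)^T$. Write $y_1=s\mathbf 1/N+w$, where $w\perp\mathbf 1$, and put $r^2=\mathbf E\|w\|^2$. If $\bar Q_{22}=0$, then $y_2=0$, and any fixed $w\perp\mathbf 1$ of norm $r$ works. Otherwise, subtract a multiple of $y_2$ from $y_1$ and rescale $y_2$, so that $\bar Q_{12}=0$ and $\bar Q_{22}=1$. This preserves $S$. Redefine $w$ and $r$ accordingly.

Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. For $w\in\mathbf 1^\perp$, put

$$\psi(w)=\|\Pi J(s\mathbf 1/N+w)\|,\qquad b=\max_{\|w\|\le r}\psi(w).$$

If $r>0$, the S-lemma [16] gives $\lambda\ge0$ such that $\psi(w)^2\le b^2+\lambda(\|w\|^2-r^2)$ for all $w\in\mathbf 1^\perp$. Hence $\mathbf E\psi(w)^2\le b^2$, which also holds for $r=0$. Since $y_2\perp\mathbf 1$, the Cauchy–Schwarz inequality yields $|a|\le b$.

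Let $w^\circ$ attain $b$, and put $y_1^\circ=s\mathbf 1/N+w^\circ$. Choose a unit vector $y\perp\mathbf 1$ with $\Pi Jy_1^\circ=by$. We claim that $\|w^\circ\|=r$ and $w^\circ\perp y$.

This is clear for $r=0$. For $r>0$, (5) shows that the convex quadratic $\psi^2$ has a nonzero Hessian. So every maximizer has norm $r$. Put $w'=w^\circ-(y^Tw^\circ)y$. Since $y^TJy=0$,

$$\psi(w')\ge y^TJ(s\mathbf 1/N+w')=b.$$

Thus $w'$ is also a maximizer and has norm $r$. This forces $y^Tw^\circ=0$.

As $N\ge4$, there is a unit vector $y'$ orthogonal to $\mathbf 1$, $w^\circ$ and $y$. Choose $\alpha$ with $b\cos\alpha=a$, and set $y_2^\circ=y\cos\alpha+y'\sin\alpha$. Then $y_2^\circ$ is a unit vector orthogonal to $\mathbf 1$ and $y_1^\circ$, and $(y_2^\circ)^TJy_1^\circ=a$. The columns $y_1^\circ,y_2^\circ$ give the required strategy. □

## 5 Robust execution by pairs of baskets

If assets are liquidated one after another, the exposure is triangular. By (2), its off-diagonal entries are then determined by the holdings alone. We show that every mean exposure has this form, with blocks of order two, in a suitable basis of baskets. The algebraic observation is the one underlying Livšic's triangular models of operators with rank-one imaginary part [10].

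**Theorem 5.1** *Let $N\ge4$. The mean exposure of any random $N$-period strategy is the exposure of a deterministic strategy with $\lceil m/2\rceil N$ periods. Consequently, if $\mu=0$ and (A) holds,*

$$\Psi_{\lceil m/2\rceil N}\le\Phi_N\le\Psi_N. \tag{7}$$

*Proof* Factor $\mathbf EX^TX=BB^T$, where $B$ is $m\times r$ of rank $r$. Every row of every realization of $X$ lies in the range of $B$. So $X=YB^T$ with $\mathbf EY^TY=I_r$. The columns of $B$ are the baskets, and $Y$ lists the trades in them. The vector $s=Y^T\mathbf 1$ is deterministic, since $Bs=S$. By (2), the matrix $\hat Z=\mathbf EY^TLY$ satisfies

$$\hat Z+\hat Z^T=ss^T-I_r. \tag{8}$$

Every real square matrix of order at least two has a two-dimensional invariant subspace. Applying this repeatedly to $\hat Z^T$ gives an orthogonal $O$ such that $O^T\hat ZO$ is block lower triangular, with $\lceil r/2\rceil$ diagonal blocks of order at most two. Replace $B$ by $BO$ and $Y$ by $YO$. Partition $s$ into the corresponding blocks $s_i$. Then (8) gives

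$$\hat Z_{ij}=0,\qquad \hat Z_{ji}=s_js_i^T\qquad(i<j). \tag{9}$$

The block $\hat Z_{ii}$ is the mean exposure of the $i$th group of columns of $Y$. That group is a random strategy that liquidates $s_i$ in at most two assets. Proposition 4.1 supplies a deterministic $N$-period strategy with exposure $\hat Z_{ii}$. Execute it in periods $(i-1)N+1,\dots,iN$, and trade no other basket in those periods.

Let $i<j$. While group $i$ is traded, the position in group $j$ is still $s_j$. So block $(j,i)$ of the new exposure is $s_js_i^T$. While group $j$ is traded, the position in group $i$ is zero, so block $(i,j)$ vanishes. By (9), the new exposure is $\hat Z$.

In the original assets, this strategy liquidates $S$ and has exposure $B\hat ZB^T=\mathbf EZ$. Pad it with zero trades if necessary. Applying the construction to a minimizer of (6) and using (3) proves (7). □

Given a solution of (6), the construction needs two matrix factorizations and at most $\lceil m/2\rceil$ trust-region subproblems. The next result shows that its horizon is sharp.

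**Proposition 5.1** *Let $\mu=0$, $m\ge3$ and $N\ge4$. Put $K=mN/2-1$ for even $m$, and $K=(m-1)N/2$ for odd $m$. For $S=e_1$, there is a polytope $\mathcal U$ satisfying (A) with $\Phi_N=0<\Psi_K$.*

*Proof* It suffices to find a mean $N$-period exposure $Z^*$ that no deterministic $K$-period strategy has. Indeed, take the scenarios with costs $\langle\Theta,Z^*-Z\rangle$, where $|\Theta_{ij}|\le1$. The choice $\Theta=I$ gives (A). The worst cost is $\sum_{ij}|Z_{ij}-Z^*_{ij}|$, so $\Phi_N=0$ by (6). This cost is coercive in $X$, so $\Psi_K$ is attained and is positive.

Put $\gamma=\cot(\pi/N)$ and $d=\lfloor m/2\rfloor$. Combine the last $2d$ columns of a strategy, as real and imaginary parts, into a complex matrix $V$ with $d$ columns. By (2), the exposure determines $V^*V$ and $V^*\mathrm iJV$ affinely. For $t>0$, start from $n_k=S/N$ and add $\pm\sqrt{td}\,f_1$ to one column of $V$. Choose the sign and the column uniformly at random. Then

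$$\mathbf EV^*V=tI+O(1),\qquad \mathbf EV^*\mathrm iJV=t\gamma I.$$

Let $m$ be even. Suppose that all these mean exposures are attained in $K$ periods. Divide by $\sqrt t$ and let $t\to\infty$ along a subsequence. We obtain $V\in\mathbb C^{K\times d}$ with

$$\mathbf 1^TV=0,\qquad V^*V=I,\qquad V^*\mathrm iJV=\gamma I. \tag{10}$$

Now use the vectors $f_j$ of horizon $K$. The range of $V$ contains a unit vector $v$ orthogonal to $f_1,\dots,f_{d-1}$. By (5), $\gamma=v^*\mathrm iJv\le\cot(d\pi/K)$. Hence $K\ge dN$, a contradiction.

Let $m$ be odd, and take $t=1$. A $K$-period strategy with this exposure satisfies (10). Its first column $y$ satisfies $y^T\mathbf 1=1$ and $y^TV=y^TJV=0$. Choose $v$ as before. Now $\gamma=\cot(d\pi/K)$, so (5) forces $v$ to be a multiple of $f_d$. Therefore

$$0=y^T\mathrm iJf_d=\gamma\,y^Tf_d+c_d=c_d\ne0,$$

again a contradiction. □

For $N>2m$, asymmetry of the permanent impact is the only source of loss.

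**Proposition 5.2** *Let $\mu=0$ and $N>2m$, and assume (A). If $(H,(G+G^T)/2)\in\mathcal U$ whenever $(H,G)\in\mathcal U$, then $\Psi_N=\Phi_N$.*

*Proof* Let $\bar Z$ and $\bar Q$ be the means for a minimizer of (6). Then $\bar Q\succeq SS^T/N$. The vectors in $\mathbf 1^\perp$ that are invariant under time reversal form a space of dimension $\lceil N/2\rceil-1\ge m$. Choose $Y$ with columns in this space and $Y^TY=\bar Q-SS^T/N$. Put $X=\mathbf 1S^T/N+Y$.

Time reversal fixes $X$ and changes the sign of $J$, so $X^TJX=0$. By (2), the exposure of $X$ is $(\bar Z+\bar Z^T)/2$. Its cost under $(H,G)$ is the cost of $\bar Z$ under $(H,(G+G^T)/2)$, which is at most $\Phi_N$. □

This covers interval uncertainty sets whose bounds on $G$ are symmetric matrices.

## 6 Optimality of the regularized robust value

By (7), a semidefinite program gives a number between $\Psi_{\lceil m/2\rceil N}$ and $\Psi_N$. We now ask whether any efficient method can shorten the longer horizon. An *interval* uncertainty set is one in which each entry of $H$ and $G$ ranges independently over a closed interval.

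**Theorem 6.1** *Let $\mu=0$ and $\tau=1$. The input consists of $S$, an uncertainty set satisfying (A), and $\delta>0$, all given by rational data in binary. In each of the following settings, it is NP-hard to distinguish $\Psi_N=0$ from $\Psi_K\ge\delta$.*

(a) *The integers $m\ge5$ and $N\ge4$ are fixed, $\mathcal U$ is given by a semidefinite representation, and $K=(\lceil m/2\rceil-1)N-1$.*

(b) *The numbers $N\ge8$ and $0<\varepsilon<1$ are fixed, $m$ is part of the input, $\mathcal U$ is an interval set, and $K=\lfloor m^{1-\varepsilon}N\rfloor$.*

In the instances constructed below, the worst cost of a given strategy can be evaluated to any accuracy in polynomial time. So, unless P = NP, no algorithm polynomial in the input length and $\log(1/\delta)$ always finds a $K$-period strategy with worst cost at most $\Psi_N+\delta$.

We reduce from Subset Sum, using Plaisted's encoding by roots of unity [15]. Let $\kappa_1,\dots,\kappa_\nu$ be positive integer weights, $\kappa_0$ a positive integer target, and $\kappa=\sum_{i=0}^\nu\kappa_i$. Let $p_1,\dots,p_\nu$ be the first $\nu$ primes and $P$ their product. Define

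$$\varphi_1(\zeta)=\zeta^P-1,\qquad \varphi_2(\zeta)=\sum_{i=1}^\nu\frac{\kappa_i}{p_i}\sum_{j=0}^{p_i-1}\zeta^{jP/p_i}-\kappa_0.$$

Write $\|g\|_1$ for the sum of the moduli of the coefficients of a polynomial $g$. Then $\|\varphi_1\|_1,\|\varphi_2\|_1\le\kappa$.

At $\exp(2\pi\mathrm ik/P)$, the value of $\varphi_2$ is $\sum_{i:\,p_i\mid k}\kappa_i-\kappa_0$. So the two polynomials have a common root exactly when the instance is solvable. Suppose it is unsolvable, and let $\vartheta$ lie on the unit circle at angular distance $\alpha$ from the nearest $P$th root of unity. Then $|\varphi_1(\vartheta)|\ge2P\alpha/\pi$ and $|\varphi_2(\vartheta)|\ge1-\kappa P\alpha$. Hence

$$\max\{|\varphi_1(\vartheta)|,|\varphi_2(\vartheta)|\}\ge\frac1{\pi\kappa}. \tag{11}$$

Let $\mathcal E_0$ be the smallest set that contains $0$, $1$ and the exponents of $\varphi_1,\varphi_2$, and is closed under $c\mapsto\lfloor c/2\rfloor,\lceil c/2\rceil$. It has polynomial size, and each element above $1$ is a sum of two smaller elements. For an integer $D\ge1$, put

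$$\mathcal E=\{\pm(c+j):c\in\mathcal E_0,\ 0\le j\le D\}.$$

Given complex vectors $(v_a)_{a\in\mathcal E}$ and a polynomial $g=\sum g_a\zeta^a$ with exponents in $\mathcal E$, write $[g]=\sum g_av_a$.

The following lemma adapts the classical extraction of atoms from a singular positive semidefinite Toeplitz matrix. Moment matrices are also used for rank hardness, over finite fields and with smaller gaps, by Guruswami, Ren and Tang [7].

**Lemma 6.1** *Suppose that the instance is unsolvable and that, for some $\eta\ge0$:*

(i) $\|v_0\|\ge1/2$;

(ii) $|v_{a+c}^*v_{b+c}-v_a^*v_b|\le\eta^2$ *whenever $c\in\mathcal E_0$ and all four indices lie in $\mathcal E$;*

(iii) $\|[\zeta^j\varphi_i]\|\le\eta$ *for $0\le j\le D$ and $i=1,2$;*

(iv) $\|[g]\|\le\eta$ *for some $g$ of degree at most $D$ with $\|g\|_1=1$.*

*Then $\eta\ge\eta_0\overset{\rm def}=(34\kappa^2P)^{-D}/(2D+2)$.*

*Proof* Let $\sigma_k=\min\{\|[g]\|:\deg g\le k,\ \|g\|_1=1\}$. Then $\sigma_0\ge1/2$ and $\sigma_D\le\eta$. Fix $1\le k\le D$ and put $\beta=\sigma_k+D\eta$. It suffices to show that

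$$\sigma_{k-1}\le33\kappa^2P\beta. \tag{12}$$

Indeed, (12) gives $\sigma_{k-1}+D\eta\le34\kappa^2P(\sigma_k+D\eta)$, and iteration proves the lemma.

If a minimizer for $\sigma_k$ has degree below $k$, then (12) is trivial. Otherwise write it as $(\zeta-\theta)g$. Divide starting from the top coefficient when $|\theta|\le1$, and from the bottom one when $|\theta|>1$. This shows that every coefficient of $g$ has modulus at most $1$. Thus

$$(1+|\theta|)^{-1}\le\|g\|_1\le D.$$

By (ii), if $c\in\mathcal E_0$ and both $g'$ and $\zeta^cg'$ have exponents in $\mathcal E$, then

$$\big|\,\|[\zeta^cg']\|-\|[g']\|\,\big|\le\eta\|g'\|_1. \tag{13}$$

Put $u_c=[\zeta^cg]$ for $c\in\mathcal E_0$. We have $\|u_1-\theta u_0\|=\sigma_k$, so (13) gives $\big||\theta|-1\big|\,\|u_0\|\le\beta$.

Let $\vartheta$ be a point of the unit circle nearest to $\theta$, and put $\Delta_c=\|u_c-\vartheta^cu_0\|$. Then $\Delta_0=0$ and $\Delta_1\le2\beta$. If $a,b,a+b\in\mathcal E_0$, apply (13) to $g'=(\zeta^a-\vartheta^a)g$ with shift $b$. This yields

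$$\Delta_{a+b}\le\Delta_a+\Delta_b+2\beta.$$

By induction, $\Delta_c+2\beta\le4c\beta\le4P\beta$ for all positive $c\in\mathcal E_0$.

By (iii), $\|[g\varphi_i]\|\le\beta$. Therefore $|\varphi_i(\vartheta)|\,\|u_0\|\le\beta+4\kappa P\beta$, and (11) gives $\|u_0\|\le16\kappa^2P\beta$. Finally,

$$\sigma_{k-1}\le(1+|\theta|)\|u_0\|\le2\|u_0\|+\beta,$$

which proves (12). □

*Proof of Theorem 6.1(a)* Put $d=\lceil m/2\rceil-1$, $D=d-1$ and $S=e_1$. Combine columns $2,\dots,2d+1$ of a strategy into a complex matrix $V$ with $d$ columns. Since $K=dN-1$, we can fix a rational $\gamma$ with

$$0<\gamma'\overset{\rm def}=\cot(d\pi/K)<\gamma<\cot(\pi/N).$$

Regard a Hermitian matrix $Y\succeq0$ indexed by $\mathcal E$ as a Gram matrix $(v_a^*v_b)$. Consider the equations

$$Y_{00}=1,\qquad Y_{a+c,b+c}=Y_{ab},\qquad \|[\zeta^j\varphi_i]\|^2=0,$$

$$V^*V=(Y_{ab})_{0\le a,b\le D},\qquad V^*\mathrm iJV=\gamma V^*V,\qquad \operatorname{tr}Q=d+1,$$

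with indices as in Lemma 6.1. By (2), their real and imaginary parts form a system $\mathcal A(Z)+\mathcal B(Y)=0$. Here $\mathcal A$ is affine and $\mathcal B$ is linear. Both have rational coefficients that do not depend on the horizon of the strategy.

Let $R$ be a rational bound for $\|\mathcal B^*(y)\|_2$ on the cube $\|y\|_\infty\le1$. Let $\mathcal U$ consist of the scenarios with costs

$$y^T\mathcal A(Z)+|\mathcal E|\lambda,\qquad\text{where }\|y\|_\infty\le1,\quad\lambda\ge-R,\quad\mathcal B^*(y)\succeq\lambda I.$$

By (4), this set is compact and has a semidefinite representation of polynomial size. Selecting the equation for $\operatorname{tr}Q$ gives a scenario with $\Theta=2I$, so (A) holds. By the minimax theorem, the worst cost equals

$$\min\big\{\|\mathcal A(Z)+\mathcal B(Y)\|_1:\ Y\succeq0,\ \operatorname{tr}Y=|\mathcal E|\big\}. \tag{14}$$

Suppose that the instance is solvable, and let $\theta$ be a common root. By (5), there is a unit vector $\phi\in\mathbb C^N$ with $\phi\perp\mathbf 1$ and $\phi^*\mathrm iJ\phi=\gamma$. Put $v_a=\theta^a\phi$ and $V=(v_0,\dots,v_D)$. Sell the first asset at once, and leave any remaining asset untraded. All the equations hold, so $\Psi_N=0$.

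Suppose that the instance is unsolvable, and that a $K$-period strategy has worst cost $t\le1/2$. Take a minimizer $Y$ in (14). Choose $g\in\mathbb C^d$ with $\|g\|_1=1$ such that $Vg$ is orthogonal to the vectors $f_1,\dots,f_{d-1}$ of horizon $K$. By (5),

$$\gamma\|Vg\|^2-t\le(Vg)^*\mathrm iJ(Vg)\le\gamma'\|Vg\|^2.$$

Regarding $g$ as a polynomial, we also have $\|[g]\|^2\le\|Vg\|^2+t$. So Lemma 6.1 applies with $\eta^2=t\,(1+1/(\gamma-\gamma'))$. Hence $\Psi_K$ is at least a constant multiple of $\eta_0^2$, which has polynomial bit length. □

*Proof of Theorem 6.1(b)* Put $h=\lfloor N/8\rfloor$, so that $h\ge N/15$. We name assets by their columns in $X$. There is one asset $y$ with holding $1$. There are assets $v_a$ for $a\in\mathcal E$ and $w_j$ for $0\le j\le D$, all with holding $0$. We encode the conditions

$$\begin{aligned}
&\text{(C1)}\quad[\zeta^j\varphi_i]=0,\\
&\text{(C2)}\quad(v_a+v_{c-a})^T(v_b-v_{c-b})=0,\\
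&\text{(C3)}\quad(v_j+w_j)^T(v_k-w_k)=0,\\
&\text{(C4)}\quad(y+v_a)^T(y-v_a)=0,\\
&\text{(C5)}\quad y^TLy=0,\qquad v_j^TL(hv_k+w_k)=0.
\end{aligned}$$

Here $i=1,2$, $0\le j,k\le D$ and $c\in\mathcal E_0$, and all subscripts of $v$ lie in $\mathcal E$.

Introduce a further asset for each combination in parentheses. Give it the same combination of holdings, and tie its column to that combination by a linear equation. The total number of assets is $m=O(|\mathcal E_0|^2D)$. We can thus choose $D$ polynomial in $|\mathcal E_0|$ so that $m^{1-\varepsilon}\le(D+1)/30$. Then

$$K\le(D+1)h/2. \tag{15}$$

The sum of the squared residuals of (C1) and of the tying equations is $\langle H_0,Q\rangle$ for a rational $H_0\succeq0$. Each condition in (C2)–(C4) now says that one entry of $Q$ vanishes. Let the corresponding entries of $H-H_0$ range over $[-1,1]$. Each condition in (C5) says that one entry of $Z$ vanishes. Let the corresponding entries of $G$ range over $[-1,1]$. Set all other entries of $H-H_0$ and $G$ to zero. By (3), the worst cost over this interval set is $\langle H_0,Q\rangle$ plus the absolute values of the selected entries.

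To verify (A), take $G_{yy}=-2\beta$. In $H-H_0$, put $-\beta\alpha$ at the entries for (C4), and $-\beta\alpha^2$ at those for (C3) with $j=k$. Set the other uncertain entries to zero. Then $\Theta=2(H_0+\beta F)$ for a symmetric $F$. On the kernel of $H_0$, the quadratic form of $F$ is

$$y^2+\alpha\sum_a(v_a^2-y^2)+\alpha^2\sum_j(w_j^2-v_j^2).$$

This is positive definite for $0<\alpha<1/|\mathcal E|$. Hence $\Theta\succ0$ for small $\beta>0$.

Suppose that the instance is solvable, with common root $\theta$. On periods $1,\dots,4h$, let $\xi_1$ and $\chi_1$ be the unit vectors proportional to $(0,1,0,-1)$ and $(1,0,-1,0)$, with each entry repeated $h$ times. Let $\xi_2,\chi_2$ be their shifts by $4h$ periods. These four vectors are orthonormal and orthogonal to $\mathbf 1$. Moreover,

$$\xi_i^TL\xi_i=-\tfrac12,\qquad \xi_i^TL\chi_i=\tfrac h2,\qquad \xi_i^TL\xi_j=\xi_i^TL\chi_j=0\quad(i\ne j).$$

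Take $y=e_1$ and

$$v_a=\operatorname{Re}(\theta^a)\,\xi_1+\operatorname{Im}(\theta^a)\,\xi_2,\qquad w_j=\operatorname{Re}(\theta^j)\,\chi_1+\operatorname{Im}(\theta^j)\,\chi_2.$$

Condition (C2) holds because $\theta^a+\theta^{c-a}$ is a real multiple of $\theta^{c/2}$, while $\theta^b-\theta^{c-b}$ is an imaginary multiple of it. The other conditions follow directly. Thus $\Psi_N=0$.

Suppose that the instance is unsolvable, and that a $K$-period strategy has worst cost $t$, where $t$ is below a small absolute constant. All implied constants below are absolute. The linear equations hold with error at most $\sqrt t$. Since $y^TLy=(1-\|y\|^2)/2$, we have $\|y\|^2=1+O(t)$. Next, (C4) gives $\|v_a\|^2=1+O(\sqrt t)$, and (C3) with $j=k$ gives the same for $\|w_j\|^2$. Hence (C2) and (C3) hold with error $O(\sqrt t)$. Since $\|L\|_2\le K$, (C5) holds with error $O(K\sqrt t)$.

Adding (C2) for $(a,b)$ and for $(b,a)$ gives $v_a^Tv_b=v_{c-a}^Tv_{c-b}+O(\sqrt t)$. Apply this first with $c=0$, and then to $(-a,-b)$. We obtain

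$$v_a^Tv_b=v_{a+c}^Tv_{b+c}+O(\sqrt t).$$

In the same way, (C3) gives $w_j^Tw_k=v_j^Tv_k+O(\sqrt t)$.

Split the horizon into at most $D+1$ consecutive windows of length at most $\ell=\lceil K/(D+1)\rceil$. Choose real $g_0,\dots,g_D$ with $\|g\|_1=1$ such that $v=\sum g_jv_j$ sums to zero on every window. This imposes at most $D$ linear conditions, because the total sum is already zero.

Each entry of $L^Tv$ then involves only later entries of $v$ in the same window. So $\|L^Tv\|\le(\ell-1)\|v\|$. Put $w=\sum g_jw_j$. Then $\|w\|^2=\|v\|^2+O(\sqrt t)$ and $v^TLv=-\|v\|^2/2$. By (C5),

$$\frac h2\|v\|^2-O(K\sqrt t)\le v^TLw\le(\ell-1)\big(\|v\|^2+O(\sqrt t)\big).$$

By (15), $\ell-1<h/2$, so $h/2-(\ell-1)\ge1/2$. Hence $\|v\|^2=O(K\sqrt t)$. Lemma 6.1 now applies with $\eta=O(K^{1/2}t^{1/4})$. Therefore $\Psi_K$ is at least a constant multiple of $\eta_0^4/K^2$, which has polynomial bit length. □

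## 7 Implications of risk aversion

When $\mu>0$, the exposure no longer determines the objective. For a finitely supported sequence $(x_k)_{k\ge0}$, put

$$R_0(x)=\sum_{k\ge1}x_kx_k^T,\qquad R_1(x)=\sum_{k\ge1}x_kx_{k-1}^T.$$

Since $Z=R_1-R_0$, equations (1) and (3) give

$$\Upsilon=\frac1\tau S^THS+\langle\Theta+\mu\tau C,R_0\rangle-\langle\Theta,R_1\rangle. \tag{16}$$

### 7.1 Implications for the horizon

We use the matrix Fejér–Riesz theorem [6]. It states that an $m\times m$ trigonometric polynomial of degree $n$ that is positive semidefinite on the unit circle equals $FF^*$ there, for an $m\times m$ polynomial $F$ of degree at most $n$. If the coefficients are real, $F$ can be taken real. In the definite case this follows from uniqueness of the outer factor with $F(0)\succ0$. The general case follows by adding $tI$ and letting $t\downarrow0$.

**Proposition 7.1** *Let $\mu\ge0$ and assume (A). Then $\Psi_{(m+1)N}\le\Phi_N\le\Psi_N$.*

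*Proof* Write a minimizer of (6) as $x=\bar x+\xi$, with $\bar x=\mathbf Ex$. Then $\mathbf ER_i(x)=R_i(\bar x)+\mathbf ER_i(\xi)$ for $i=0,1$. Put $\hat\xi(\zeta)=\sum_{k=1}^{N-1}\xi_k\zeta^k$. The coefficient of $\zeta^i$ in $\mathbf E\hat\xi\hat\xi^*$ is $\mathbf ER_i(\xi)$.

Factor $\mathbf E\hat\xi\hat\xi^*=FF^*$, where $F=\sum_{k=1}^{N-1}F_k\zeta^k$ has real $m\times m$ coefficients. Each column of $F$ lists the positions of an $N$-period round trip. The matrices $R_i$ of these $m$ round trips sum to $\mathbf ER_i(\xi)$.

Execute $\bar x$ and then the round trips in turn. The position is zero between consecutive pieces, so their matrices $R_i$ add. By (16), the objective equals $\mathbf E\Upsilon$ in every scenario. □

### 7.2 Implications for the cost at a fixed horizon

Risk aversion bounds the total squared position independently of the horizon. This allows us to cut a strategy into short pieces at little cost, which gives a quantitative finite-horizon counterpart of [11].

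**Theorem 7.1** *Let $\mu>0$ and $C\succ0$. Suppose that some $(H_0,G_0)\in\mathcal U$ has a symmetric positive semidefinite combined impact matrix. Put*

$$\Lambda=\max_{\mathcal U}\|\Theta\|_2,\qquad M=\|S\|^2+\frac{\max_{\mathcal U}S^THS/\tau-S^TG_0S/2}{\mu\tau\lambda_{\min}(C)}.$$

*Then, for $N\ge2(m+1)$,*

$$0\le\Psi_N-\Phi_N\le\frac{\pi^2\Lambda M}{2\lfloor N/(m+1)\rfloor^2}. \tag{17}$$

*Proof* The scenario $(H_0,G_0)$ gives (A) at every horizon. Its objective is at least $\frac12S^TG_0S+\mu\tau\sum_{k\ge1}x_k^TCx_k$. Immediate liquidation shows that $\Phi_N\le\max_{\mathcal U}S^THS/\tau$. Hence a minimizer $x$ of (6), extended by zero, satisfies $\sum_{k\ge0}\mathbf E\|x_k\|^2\le M$.

Put $\ell=\lfloor N/(m+1)\rfloor$. We use the classical sine window: $\omega_k=\sqrt{2/\ell}\,\sin(k\pi/\ell)$ for $0\le k\le\ell$, and $\omega_k=0$ otherwise. It satisfies $\sum\omega_k^2=1$ and $\sum\omega_k\omega_{k-1}=\cos(\pi/\ell)$. For $s\in\mathbb Z$ and $k\ge0$, let $y^s_k=\omega_{k-s}x_k$. Then

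$$\sum_sR_0(y^s)=R_0(x),\qquad\sum_sR_1(y^s)=\cos(\pi/\ell)\,R_1(x). \tag{18}$$

For $s>0$, shift $y^s$ back by $s$ periods. This changes neither $R_0$ nor $R_1$. Every piece now starts at $\omega_{-s}S$ and vanishes from time $\ell$ on. Put

$$z^s=(y^s_1,\dots,y^s_{\ell-1}),\qquad\bar z=\mathbf E\sum_s\omega_{-s}z^s,\qquad Y=\mathbf E\sum_sz^s(z^s)^T.$$

The Cauchy–Schwarz inequality gives $Y\succeq\bar z\bar z^T$. So $(\bar z,Y)$ are the moments of a random $\ell$-period strategy. Its mean matrices $R_0$ and $R_1$ are the averages of (18).

Since $|\langle\Theta,\mathbf ER_1(x)\rangle|\le\Lambda M$, equations (6) and (16) yield

$$\Phi_\ell\le\Phi_N+\big(1-\cos(\pi/\ell)\big)\Lambda M.$$

Proposition 7.1 gives $\Psi_N\le\Psi_{(m+1)\ell}\le\Phi_\ell$, and (17) follows. □

*Example 7.1* The order $m^2/N^2$ cannot be improved. Let $m\ge3$, $d=m-1$, $N\ge2(m+1)$, $\tau=\mu=1$, $C=I$ and $S=e_1$. Let $Q'$ be the block of $Q$ for the last $d$ assets. Take the scenarios with expected costs

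$$\tfrac18Q_{11}+\langle B,Q'-I/d\rangle,\qquad B=B^T,\quad\|B\|_2\le1.$$

With $B=0$ as the reference scenario, $\Lambda=2$ and $M=17/8$.

The first asset decouples. Let $c\ge0$ be its optimal objective. Let $\xi$ be the $(N-1)\times d$ matrix of the other positions. Then $Q'=\xi^TT\xi$, where $T$ is the second difference matrix, with eigenvalues $t_j=4\cos^2(j\pi/2N)$.

Let $q_1\ge\dots\ge q_d$ be the eigenvalues of $Q'$. The trace inequality for ordered eigenvalues gives $\|\xi\|_F^2\ge\sum q_j/t_j$. Since $t_j\ge1$ for $j\le d$, the worst objective is at least

$$c+\sum_{j=1}^d\Big(\Big|q_j-\frac1d\Big|+\frac{q_j}{t_j}\Big)\ge c+\frac1d\sum_{j=1}^d\frac1{t_j}.$$

Now place the top unit eigenvector of $T$, scaled by $t_1^{-1/2}$, in a uniformly random column of $\xi$. This gives $\mathbf EQ'=I/d$, so $\Phi_N\le c+1/t_1$. Using $\tan(j\alpha)\ge j\tan\alpha$ for $0\le j\alpha<\pi/2$, we obtain

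$$\Psi_N-\Phi_N\ge\frac{\pi^2}{16N^2}\Big(\frac{m(2m-1)}6-1\Big)\ge\frac{m^2}{10N^2}.$$

The example also shows why the regularization constraint must include the risk term. Constraining $W(H,G,0)$ keeps only scenarios with $B\succ0$, in which immediate liquidation costs at most $1/8$. The classical robust value is at least $1/4$ at every horizon, because $t_j\le4$ and $\Psi_N$ is nonincreasing. No extension of the horizon closes that gap.

## 8 Concluding remarks

Discarding scenarios with an indefinite Hessian gives a value that can be guaranteed against the whole uncertainty set, provided that the trader takes more time. For a risk-neutral trader and $N\ge4$, the smallest integer factor is $\lceil m/2\rceil$, and liquidating pairs of baskets in turn achieves it. For semidefinite representable sets, no polynomial-time method working to high accuracy can lower this factor by more than one, unless P = NP.

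Several restrictions remain. Our strategies may buy as well as sell, so the results do not cover a prohibition on purchases. The accuracy $\delta$ in Theorem 6.1 is exponentially small, and the theorem does not exclude algorithms polynomial in $1/\delta$. For $\mu>0$, we have not determined the best constant in the horizon factor. Finally, we have not studied how the constructed strategy varies with the uncertainty set.

## References

1. Almgren, R., Chriss, N.: Optimal execution of portfolio transactions. J. Risk **3**(2), 5–39 (2000/2001)
2. Barvinok, A.I.: Problems of distance geometry and convex properties of quadratic maps. Discrete Comput. Geom. **13**, 189–202 (1995)
3. Beck, A.: Quadratic matrix programming. SIAM J. Optim. **17**(4), 1224–1238 (2007)
4. Ben-Tal, A., El Ghaoui, L., Nemirovski, A.: Robust Optimization. Princeton University Press, Princeton (2009)
5. Delage, E., Kuhn, D., Wiesemann, W.: "Dice"-sion-making under uncertainty: when can a random decision reduce risk? Manag. Sci. **65**(7), 3282–3301 (2019)
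6. Dritschel, M.A., Rovnyak, J.: The operator Fejér–Riesz theorem. In: A Glimpse at Hilbert Space Operators, pp. 223–254. Birkhäuser, Basel (2010)
7. Guruswami, V., Ren, X., Tang, S.: Strong inapproximability for a promise rank problem. arXiv:2605.11545 (2026)
8. Huberman, G., Stanzl, W.: Price manipulation and quasi-arbitrage. Econometrica **72**(4), 1247–1275 (2004)
9. Li, H.-Q.: The Carnot–Carathéodory distance on 2-step groups. arXiv:2112.07822 (2021)
10. Livšic, M.S.: On the spectral decomposition of linear non-selfadjoint operators. Mat. Sb. **34**(76), 145–199 (1954)
11. Megretski, A., Treil, S.: Power distribution inequalities in optimization and robustness of uncertain systems. J. Math. Syst. Estim. Control **3**(3), 301–319 (1993)
12. Moazeni, S., Coleman, T.F., Li, Y.: Regularized robust optimization: the optimal portfolio execution case. Comput. Optim. Appl. (2013). doi:10.1007/s10589-012-9526-3
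13. Pardalos, P.M., Vavasis, S.A.: Quadratic programming with one negative eigenvalue is NP-hard. J. Glob. Optim. **1**(1), 15–22 (1991)
14. Pataki, G.: On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. Math. Oper. Res. **23**(2), 339–358 (1998)
15. Plaisted, D.A.: New NP-hard and NP-complete polynomial and integer divisibility problems. Theor. Comput. Sci. **31**, 125–138 (1984)
16. Pólik, I., Terlaky, T.: A survey of the S-lemma. SIAM Rev. **49**(3), 371–418 (2007)
17. Schneider, M., Lillo, F.: Cross-impact and no-dynamic-arbitrage. Quant. Finance **19**(1), 137–154 (2019)
18. Sion, M.: On general minimax theorems. Pac. J. Math. **8**(1), 171–176 (1958)
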